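\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\la}{\lambda}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rev}{rev}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{deff}[theo]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{Companion pencils for sums of products of polynomial matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Q(\la)$ be a sum of $k$ products of $\ell\geq2$ polynomial matrices of size $m\times m$, and let $d$ be the largest total grade of a product. We prove that, when $d$ is large enough in terms of $k$ and $\ell$, $Q(\la)$ has a strong linearization of size exactly $md$ whose two coefficients contain only $0$, $\pm1$ and signed copies of entries of the coefficients of the factors. Thus no product has to be formed and no spurious eigenvalue appears. We also study complex pencils that depend affinely on the factors and are linearizations for every choice of them. Their least size lies between $m\max\{d,k\}$ and $m\max\{d,k^{1+o(1)}\}$, for fixed $\ell$ and $k\to\infty$. The construction extends to rational matrices $D(\la)+C(\la)A(\la)^{-1}B(\la)$ whose four blocks are unexpanded sums of products of large grade, under the usual minimality conditions.
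\end{abstract}

\section{Introduction}

Let $Q(\la)$ be an $m\times m$ polynomial matrix of degree at most $d$. Its eigenvalues are usually computed from a linearization, such as the Frobenius companion pencil \cite{GLR}. This pencil has three attractive properties. It is assembled from the coefficients of $Q(\la)$ without arithmetic. It is a strong linearization whatever these coefficients are. And its size is $md$, so it has no spurious eigenvalues. Pencils with these properties are known as companion forms \cite{DDM}.

P\'erez and Quintana \cite{PQ} linearized a rational matrix $D(\la)+C(\la)A(\la)^{-1}B(\la)$ directly from the coefficients of its four polynomial blocks. For a scalar equation $c_1(\la)/a_1(\la)=c_2(\la)/a_2(\la)$, their construction has an unusual feature \cite[Section 7]{PQ}. The polynomial $c_1a_2-c_2a_1$ is quadratic in the given coefficients, and yet their pencil is affine in them and no larger than the companion pencil of the expanded polynomial. They also propose, as future work, to linearize products and compositions without forming them. We ask how far this feature goes. \emph{Which expressions in polynomial matrices can be linearized without being expanded, at no cost in size?}

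Any expression built with additions and multiplications can be written as
\begin{equation}\label{eq:Q}
Q(\la)=\sum_{r=1}^{k}P_{r1}(\la)P_{r2}(\la)\cdots P_{r\ell}(\la).
\end{equation}
The earlier constructions known to us either restrict the expression or give up one of the three properties above. For a single product there is a classical block triangular pencil of the right size, but it is not always strong (see Section \ref{sec:example}). The algebraic linearizations of Chan, Corless, Gonzalez-Vega, Sendra and Sendra \cite{Chan} cover products and certain perturbations of them by terms of lower degree. Robol, Vandebril and Van Dooren \cite{RVV} obtain small pencils for a sum of two rational functions, but these contain products of coefficients. General expressions can be handled by introducing an unknown for each partial product, as in the theory of determinantal representations and algebraic branching programs \cite{Valiant,Nisan}. If all the factors have grade $g$, this device and \cite{PQ} give a pencil of size $(k(\ell-1)+1)gm$, although $Q(\la)$ has at most $\ell gm$ eigenvalues. Finally, Boralevi, van Doornmalen, Draisma, Hochstenbach and Plestenjak \cite{uniform} study the least size of determinantal representations that are affine in the data, for multivariate polynomials that are themselves linear in the data.

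The answer to our question is that \emph{every} expression can be linearized in this way, once the degrees are large. Let the factors in \eqref{eq:Q} be $m\times m$, let $\ell\geq2$, and let $d$ be the largest total grade of a product. We prove the following results.
\begin{itemize}
\item If $d\geq 8\ell(32k\ell)^{\ell-1}$, then $Q(\la)$ has a strong linearization of size $md$ that is assembled from the coefficients of the factors without arithmetic (Theorem \ref{thm:main}).
\item Over $\C$, if the entries of the pencil may be affine functions of these coefficients, then $d\geq k\exp(C_\ell\sqrt{\log 2k})$ suffices, where $C_\ell$ depends only on $\ell$ (Theorem \ref{thm:main}).
\item An affine pencil that is a linearization for all choices of the factors has size at least $m\max\{d,k\}$ (Theorem \ref{thm:lower}). So size $md$ is impossible for $d<k$, and the exponent of $k$ in the previous item is optimal.
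\end{itemize}

The construction has two steps. First, a multiscale splitting of the exponents expresses $Q(\la)$ through fewer than $d/4$ block unknowns. It is related to the baby-step giant-step method of Paterson and Stockmeyer \cite{PS}. For the affine result we use Behrend's sets \cite{Behrend} to remove cross terms, a role that such sets also play in fast matrix multiplication \cite{CW}. Second, we store these unknowns on top of the unknowns $x,\la x,\la^2x,\ldots$ that a companion pencil already has. The general idea of computing in memory that is already in use comes from \cite{BC,catalytic}.

Section \ref{sec:prelim} collects definitions and known results. The storage step is in Section \ref{sec:absorb}, the main theorem in Section \ref{sec:main}, and a small example in Section \ref{sec:example}. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:recovery} the recovery rules. Rational matrices and rational equations are treated in Section \ref{sec:rational}, and Section \ref{sec:conclusion} lists what remains open. Two longer proofs are given in the appendices.

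\section{Preliminaries}\label{sec:prelim}

All matrices are defined over an algebraically closed field $\F$.

\subsection{Polynomial and rational matrices}

A \emph{grade} of a polynomial matrix is a chosen upper bound for its degree. For a rational matrix $F(\la)$ we write $\rev_gF(\la)=\la^gF(1/\la)$. A pencil $\cL(\la)$ is a \emph{linearization} of a polynomial matrix $Q(\la)$ if it is unimodularly equivalent to $\diag(Q(\la),I)$. In that case the right nullspaces of $\cL$ and $Q$ have equal dimensions, and so do the left ones, both over $\F(\la)$ and at each point of $\F$. The linearization is \emph{strong}, for the grade $d$, if in addition $\rev_1\cL(\la)$ is a linearization of $\rev_dQ(\la)$.

Let $A(\la)$ be a regular $n\times n$ polynomial matrix, and let
\begin{equation}\label{eq:system}
P(\la)=\begin{bmatrix}A(\la)&B(\la)\\-C(\la)&D(\la)\end{bmatrix},
\qquad R(\la)=D(\la)+C(\la)A(\la)^{-1}B(\la)\in\F(\la)^{p\times m}.
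\end{equation}
The polynomial system matrix $P(\la)$, with state matrix $A(\la)$, satisfies $\rank P=n+\rank R$. It is \emph{minimal} in $\Omega\subseteq\F$ if its first block row and its first block column have rank $n$ at every point of $\Omega$. We need two results from \cite{local}, which are also recalled in \cite[Sections 2--4]{PQ}. The reader may take the second as a definition.

\begin{theo}[\cite{local}]\label{thm:local}
Let $P(\la)$ and $R(\la)$ be as in \eqref{eq:system}.
\begin{itemize}
\item[\rm(a)] If $P(\la)$ is minimal in $\Omega$, then the pole and zero elementary divisors of $R(\la)$ in $\Omega$ are the elementary divisors in $\Omega$ of $A(\la)$ and $P(\la)$, respectively.
\item[\rm(b)] Let $\cL(\la)$ be a linear polynomial system matrix of size $(n'+p+s)\times(n'+m+s)$, with an $n'\times n'$ state matrix $L_A(\la)$. It is a linearization of $R(\la)$ in $\Omega$ if and only if it is minimal in $\Omega$, $\rank\cL=\rank R+n'+s$, and the pole and zero elementary divisors of $R(\la)$ in $\Omega$ are the elementary divisors in $\Omega$ of $L_A(\la)$ and $\cL(\la)$, respectively.
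\end{itemize}
\end{theo}

A nonconstant $\cL(\la)$ is a linearization of $R(\la)$ \emph{at infinity of grade $g$} when $\rev_1\cL(\la)$ is a linearization of $\rev_gR(\la)$ in $\{0\}$.

\subsection{Block minimal basis pencils}

We refer to \cite{Forney} for minimal bases and minimal indices. Two minimal bases $K(\la)$ and $N(\la)$, arranged by rows, are \emph{dual} if $K(\la)N(\la)^T=0$ and their numbers of rows add up to their number of columns. The basic dual pair is $H_{j,m}(\la)$, $\Lambda_{j,m}(\la)^T$, where
\[
H_{j,m}(\la)=\begin{bmatrix}-\la I_m&I_m&&\\&\ddots&\ddots&\\&&-\la I_m&I_m\end{bmatrix}\in\F[\la]^{jm\times(j+1)m},
\qquad
\Lambda_{j,m}(\la)=\begin{bmatrix}I_m\\\la I_m\\\vdots\\\la^jI_m\end{bmatrix}.
\]
The reversals $\rev_1H_{j,m}$ and $\rev_j\Lambda_{j,m}^T$ are dual minimal bases too.

\begin{theo}[{\cite[Section 3]{BKL}}]\label{thm:BKL}
For $i=1,2$, let $K_i(\la)$ and $N_i(\la)$ be dual minimal bases. Any pencil of the form
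\[
\begin{bmatrix}M(\la)&K_2(\la)^T\\K_1(\la)&0\end{bmatrix}
\]
is a linearization of $Q(\la)=N_2(\la)M(\la)N_1(\la)^T$. Suppose also that all rows of $K_i(\la)$ have degree $1$ and all rows of $N_i(\la)$ have degree $\delta_i$. Then the linearization is strong for the grade $\delta_1+\delta_2+1$, and its right and left minimal indices are those of $Q(\la)$ increased by $\delta_1$ and $\delta_2$, respectively.
\end{theo}

\subsection{Sums of products and their data}

In \eqref{eq:Q} we assume that $k\geq1$ and $\ell\geq2$, that each $P_{r1}(\la)$ is $p\times m$, and that the other factors are $m\times m$. We write
\begin{equation}\label{eq:grades}
P_{rt}(\la)=\sum_{i=0}^{d_{rt}}P_{rt,i}\la^i,\qquad\text{where}\quad d_{rt}\geq0\quad\text{and}\quad\sum_{t=1}^{\ell}d_{rt}\leq d\quad\text{for all }r,
\end{equation}
and we give $Q(\la)$ the grade $d$. All these integers are regarded as fixed. The entries of the matrices $P_{rt,i}$ are independent variables, which we call the \emph{data}. Repeated factors and shorter products are obtained by specializing the data.

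\begin{deff}
A polynomial matrix that depends on the data is \emph{affine} if the entries of its coefficients are affine functions of the data. It is \emph{arithmetic-free} if each of these functions is $0$, $\pm1$, or plus or minus one datum. An affine or arithmetic-free pencil is called a (strong) linearization of \eqref{eq:Q} if it is a (strong) linearization of $Q(\la)$ for every value of the data.
\end{deff}

\section{Absorbing a constant state matrix}\label{sec:absorb}

We work with the representations of \cite{PQ} in the special case where the state matrix does not depend on $\la$.

\begin{deff}
A \emph{static realization} of a $p\times m$ polynomial matrix $Q(\la)$, of \emph{order} $w\geq1$ and \emph{grades} $(\eta,\nu)$, is an identity
\begin{equation}\label{eq:static}
Q(\la)=U(\la)G^{-1}V(\la),\qquad U(\la)=\sum_{j=0}^{\eta}U_j\la^j,\quad V(\la)=\sum_{j=0}^{\nu}V_j\la^j,
\end{equation}
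where $G$ is a constant unit upper triangular matrix of size $wm\times wm$. It is affine, or arithmetic-free, if $U(\la)$, $G$ and $V(\la)$ are.
\end{deff}

Two static realizations with the same grades give one of the sum: concatenate the matrices $U$, stack the matrices $V$, and take the direct sum of the matrices $G$. The orders add.

A linearization built from \eqref{eq:static} would normally spend $wm$ extra rows and columns on $G$. Theorem \ref{thm:absorb} shows that none is needed when $4w<\nu$.

\begin{theo}\label{thm:absorb}
Let \eqref{eq:static} be a static realization with $\eta\geq1$ and $4w<\nu$. There are pencils $K(\la)$ and $W(\la)$, of sizes $(\nu-1)m\times\nu m$ and $wm\times\nu m$, that depend only on $G$ and $V(\la)$ and have the following properties.
\begin{itemize}
\item[\rm(a)] $K(\la)=S\,H_{\nu-1,m}(\la)(I-Z)$ for constant matrices $S$ and $Z$, where $S$ is invertible, $Z^2=0$, and the first $m$ rows of $Z$ are zero.
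\item[\rm(b)] The matrix $N(\la)^T:=(I+Z)\Lambda_{\nu-1,m}(\la)$ satisfies $W(\la)N(\la)^T=G^{-1}V(\la)$.
\item[\rm(c)] The pencil
\begin{equation}\label{eq:L}
\cL(\la)=\begin{bmatrix}M(\la)&H_{\eta,p}(\la)^T\\K(\la)&0\end{bmatrix},
\qquad M(\la)=\begin{bmatrix}U_0\\\vdots\\U_\eta\end{bmatrix}W(\la),
\end{equation}
is a strong linearization of $Q(\la)$ for the grade $\eta+\nu$. If $p=m$, its size is $(\eta+\nu)m$.
\item[\rm(d)] Each entry of the two coefficients of $\cL(\la)$ is $0$, $\pm1$, or plus or minus an entry of $G$, $U_j$ or $V_j$. The pattern depends only on $p,m,w,\eta,\nu$.
\end{itemize}
\end{theo}

\begin{proof}
Number the blocks of a vector in $\F^{\nu m}$ from $0$ to $\nu-1$, and let $E_j$ be the $m\times\nu m$ matrix that selects block $j$. For a list $\mathcal A$ of indices, let $E_{\mathcal A}$ be the stack of the matrices $E_j$, $j\in\mathcal A$. If $0\notin\mathcal A$, put $H_{\mathcal A}=E_{\mathcal A}-\la E_{\mathcal A-1}$. This matrix consists of block rows of $H_{\nu-1,m}$, so it annihilates $\Lambda:=\Lambda_{\nu-1,m}(\la)$. Consider the lists
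\[
\cI=(1,3,\ldots,2w-1),\qquad\cJ=(2w+1,2w+3,\ldots,4w-1),\qquad\mathcal R=(4w+1,\ldots,\nu-1).
\]
Since $4w<\nu$, the lists $\cI,\cI+1,\cJ,\cJ+1,\mathcal R$ partition $\{1,\ldots,\nu-1\}$. Let $\mathcal O=\cI\cup\cJ$, and define
\[
X=\sum_{0\leq j<\nu,\ j\notin\mathcal O}V_jE_j,\qquad Y=\sum_{j\in\mathcal O\cup\{\nu\}}V_jE_{j-1}.
\]
Then $V(\la)=(X+\la Y)\Lambda$. The block columns of $X$ and $Y$ with indices in $\mathcal O$ are zero. For $Y$, this is because $j-1$ is even when $j\in\mathcal O$, and $\nu-1\geq4w$. We set
\[
K(\la)=\begin{bmatrix}GH_{\cI}-X\\GH_{\cI+1}+\la X\\GH_{\cJ}-Y\\GH_{\cJ+1}+\la Y\\H_{\mathcal R}\end{bmatrix},
\qquad W(\la)=H_{\cI}-H_{\cJ+1},
\qquad Z=E_{\cI}^TG^{-1}X+E_{\cJ}^TG^{-1}Y.
\]

(a) The block rows of $Z$ outside $\mathcal O$ and its block columns in $\mathcal O$ are zero. Hence $Z^2=0$ and $E_0Z=0$. We also have $H_{\mathcal R}Z=0$ and
\begin{equation}\label{eq:HZ}
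H_{\cI}Z=G^{-1}X,\quad H_{\cI+1}Z=-\la G^{-1}X,\quad H_{\cJ}Z=G^{-1}Y,\quad H_{\cJ+1}Z=-\la G^{-1}Y.
\end{equation}
So (a) holds with $S=\diag(G,G,G,G,I)\Pi$, for a permutation matrix $\Pi$.

(b) From $W\Lambda=0$ and \eqref{eq:HZ}, we get $WN^T=WZ\Lambda=G^{-1}(X+\la Y)\Lambda=G^{-1}V$.

(c) By (a), $I+Z=(I-Z)^{-1}$. Thus $K(\la)$ and $N(\la)$ are dual minimal bases, with all row degrees equal to $1$ and $\nu-1$, respectively. By (b), $\Lambda_{\eta,p}^TMN^T=UG^{-1}V=Q$, and Theorem \ref{thm:BKL} applies. The pencil has $(\eta+1)p+(\nu-1)m$ rows and $\eta p+\nu m$ columns.

(d) We have
\[
GH_{\cI}-X=(GE_{\cI}-X)-\la GE_{\cI-1},\qquad GH_{\cI+1}+\la X=GE_{\cI+1}+\la(X-GE_{\cI}).
\]
The matrices $GE_{\cI}$ and $X$ occupy disjoint block columns, so no two entries are added. The same is true for $\cJ$ and $Y$. Finally, $W(\la)=(E_{\cI}-E_{\cJ+1})+\la(E_{\cJ}-E_{\cI-1})$. In each bracket one list is odd and the other is even. So the coefficients of $M(\la)$ consist of zeros and signed copies of entries of the $U_j$.
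\end{proof}

\begin{rem}
The blocks of $N(\la)^T$ with even index are the usual powers $\la^jI_m$. A block with index in $\mathcal O$ holds its usual power plus an intermediate result. By \eqref{eq:HZ}, comparison with the preceding block reads this result, and comparison with the following block reads $\la$ times it. The products $G^{-1}X$ and $G^{-1}Y$ occur in the dual basis, but never in the pencil.
\end{rem}

Products of two factors require nothing more.

\begin{cor}\label{cor:two}
Let $p=m$ and $\ell=2$, and suppose that $d_{r1}=\eta\geq1$ and $d_{r2}=\nu\geq4k+1$ for all $r$. Then \eqref{eq:Q}, with grade $d=\eta+\nu$, has an arithmetic-free strong linearization of size $md$.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm:absorb} with $U=[P_{11}\ \cdots\ P_{k1}]$, $G=I_{km}$, and $V$ equal to the stack of $P_{12},\ldots,P_{k2}$.
\end{proof}

\section{Linearizations of sums of products}\label{sec:main}

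For $\ell\geq3$, we place the coefficients of the middle factors in $G$. Their powers of $\la$ must then be supplied by $U(\la)$ and $V(\la)$. The obvious realization records the accumulated exponent after each factor of each product. Its order is in general far above the bound $\nu/4$ required by Theorem \ref{thm:absorb}. We shall reduce the order needed by one product, and also let all the products share the same unknowns. The second task uses the following notion.

\begin{deff}
Integers $a_1,\ldots,a_k$ are \emph{separating modulo $h$} if the congruence
\[
a_{r_1}+\cdots+a_{r_{\ell-1}}\equiv(\ell-1)a_{r_\ell}\pmod h
\]
holds only when $r_1=\cdots=r_\ell$.
\end{deff}

Lemma \ref{lem:behrend} is Behrend's construction \cite{Behrend}. We include the short proof of the version that we need.

\begin{lem}\label{lem:behrend}
There are $k$ separating integers modulo some $h=h(k,\ell)\leq k\exp(c_\ell\sqrt{\log2k})$, where $c_\ell$ depends only on $\ell$.
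\end{lem}

\begin{proof}
Let $j=\lceil\sqrt{\log2k}\rceil$ and $q=\lceil((j+2)k)^{1/j}\rceil$. The squared Euclidean norm takes at most $(j+2)q^2$ values on $\{0,\ldots,q-1\}^{j+2}$. So some sphere centered at $0$ contains at least $q^j/(j+2)\geq k$ of these vectors. Read $k$ of them as the digits of integers $a_r$ in base $\ell q$, and put $h=(\ell q)^{j+2}$. A sum of $\ell-1$ of these integers involves no carries and is less than $h$. The congruence therefore says that a point of the sphere is the mean of $\ell-1$ points of the sphere, which forces all the points to coincide. The bound follows from $h\leq(2\ell)^{j+2}((j+2)k)^{1+2/j}$.
\end{proof}

Lemma \ref{lem:compress} provides the reduction of the order. In its proof, the low digits of each exponent are supplied by $U(\la)$ and the high digits by $V(\la)$. The boundary moves by one digit from each factor to the next. As a result, between any two consecutive factors there is one digit that need not be recorded.

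\begin{lem}\label{lem:compress}
Let $b\geq2$, $h\geq1$, $\eta$ and $\nu$ be integers with $2hb^{\ell-1}\leq\eta\leq\nu$. Assume that $\F$ contains a primitive $h$th root of unity, and that there are $k$ separating integers modulo $h$. Let $Q(\la)$ be as in \eqref{eq:Q}, with $\sum_td_{rt}\leq\nu-h+1$ for all $r$. Then $\la^{h-1}Q(\la)$ has an affine static realization of grades $(\eta,\nu)$ and order at most $4(\ell-1)\nu/b$. If $k=h=1$, the realization is arithmetic-free.
\end{lem}

\begin{proof}
See Appendix \ref{app:compress}.
\end{proof}

Lemma \ref{lem:compress} only realizes polynomial matrices that are divisible by $\la^{h-1}$ and have degree at most $\nu$, whereas we must reach the full grade $\eta+\nu$. Proposition \ref{prop:static} removes both restrictions. We use the notation
\[
\eta_1(k,\ell)=2(32k\ell)^{\ell-1},\qquad\eta_2(k,\ell)=2h(k,\ell)(32\ell)^{\ell-1}.
\]

\begin{prop}\label{prop:static}
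Let $Q(\la)$ be as in \eqref{eq:Q} and \eqref{eq:grades}. Suppose that either {\rm(a)} $\eta=\eta_1(k,\ell)$, or {\rm(b)} $\eta=\eta_2(k,\ell)$ and $\F=\C$. If $d\geq4\ell\eta$ and $\nu=d-\eta$, then $Q(\la)$ has a static realization of grades $(\eta,\nu)$ and order $w<\nu/4$. It is arithmetic-free in case {\rm(a)} and affine in case {\rm(b)}.
\end{prop}

\begin{proof}
Note that $\nu\geq\eta$. By appending zero coefficients, we may assume that $\sum_td_{rt}=d$ for every $r$. Each product then has a factor of grade at least $d/\ell\geq4\eta$. In each product we choose such a factor, and we denote it by $F(\la)$ and its grade by $q$.

(a) We treat each product separately. Write $F=F'+F''$, where $F'$ contains the monomials of degree less than $\eta$ and $F''$ contains the others. This splits the product as $Q'+Q''$. Both $F'$ and $\rev_qF''$ have degree at most $q-\eta$. Since reversal is multiplicative, each of $Q'$ and $\rev_dQ''$ is a product of $\ell$ arithmetic-free factors of total grade $\nu$.

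Apply Lemma \ref{lem:compress} to each of these two single products, with $h=1$ and $b=32k\ell$. If $\rev_dQ''=UG^{-1}V$, then $Q''=(\rev_\eta U)G^{-1}(\rev_\nu V)$. Adding the $2k$ realizations obtained in this way, we get an arithmetic-free static realization of $Q(\la)$ of order at most
\[
2k\cdot\frac{4(\ell-1)\nu}{32k\ell}<\frac{\nu}{4}.
\]

(b) Consider the linear map $(f',f'')\mapsto\la^\eta f'+(\la^2-1)^\eta f''$ on pairs of scalar polynomials of grade $q-2\eta$. Its kernel consists of the pairs $((\la^2-1)^\eta f,-\la^\eta f)$ with $f$ of grade $q-4\eta$. Its image thus has dimension $2(q-2\eta+1)-(q-4\eta+1)=q+1$, and contains every polynomial of grade $q$. Applying a fixed linear right inverse to the entries of each chosen factor, we obtain
\[
Q(\la)=\la^\eta Q'(\la)+(\la^2-1)^\eta Q''(\la).
\]
Here $Q'$ and $Q''$ are sums of $k$ products of $\ell$ affine factors, and each product has total grade $d-2\eta$.

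Let $h=h(k,\ell)\leq\eta$ and $b=32\ell$. The matrix $\la^{\eta-h+1}Q'$ is a sum of $k$ products of total grade $\nu-h+1$. So Lemma \ref{lem:compress} gives an affine static realization of $\la^\eta Q'$ of grades $(\eta,\nu)$ and order less than $\nu/8$.

For the second summand, define on polynomial matrices of grade $g$ the linear map
\[
(\cM_g\Phi)(\la)=2^{-g/2}(\la-1)^g\,\Phi\Big(\frac{\la+1}{\la-1}\Big).
\]
It is an involution, it satisfies $\cM_{g+g'}(\Phi\Psi)=(\cM_g\Phi)(\cM_{g'}\Psi)$, and $\cM_2(\la^2-1)=2\la$. Hence
\[
\cM_d\big((\la^2-1)^\eta Q''\big)=\la^\eta\,2^\eta\cM_{d-2\eta}Q''
\]
has the same form as $\la^\eta Q'$. It therefore has an affine static realization $UG^{-1}V$ of grades $(\eta,\nu)$ and order less than $\nu/8$. Then $(\la^2-1)^\eta Q''=(\cM_\eta U)G^{-1}(\cM_\nu V)$, and we add the two realizations.
\end{proof}

We can now prove the main result.

\begin{theo}\label{thm:main}
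Let $Q(\la)$ be as in \eqref{eq:Q} and \eqref{eq:grades}, with $p=m$.
\begin{itemize}
\item[\rm(a)] If $d\geq8\ell(32k\ell)^{\ell-1}$, then $Q(\la)$ has an arithmetic-free strong linearization of size $md$.
\item[\rm(b)] If $\F=\C$ and $d\geq4\ell\,\eta_2(k,\ell)$, then $Q(\la)$ has an affine strong linearization of size $md$. Moreover, $4\ell\,\eta_2(k,\ell)\leq k\exp(C_\ell\sqrt{\log2k})$, where $C_\ell$ depends only on $\ell$.
\end{itemize}
\end{theo}

\begin{proof}
Apply Theorem \ref{thm:absorb} to the realization in Proposition \ref{prop:static}. By Theorem \ref{thm:absorb}(d), the pencil is arithmetic-free, or affine, whenever the realization is. The last estimate follows from Lemma \ref{lem:behrend}.
\end{proof}

\begin{rem}
The thresholds do not depend on $m$ or on how the grade is distributed among the factors. No factor has to be regular or to have an invertible leading coefficient. A composition $A(B(\la))=\sum_{j=0}^{q}A_jB(\la)^j$, with $q\geq1$ and $B(\la)$ of grade $g$, is the case $k=\ell=q+1$, $d=qg$. For fixed $q$ and large $g$, it therefore has an arithmetic-free strong linearization of size $mqg$.
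\end{rem}

\section{A small example}\label{sec:example}

For scalar polynomials $U(\la)$ and $V(\la)$ of grade $1$, the classical linearization of the product is $\left[\begin{smallmatrix}V(\la)&-1\\0&U(\la)\end{smallmatrix}\right]$. It is not always strong. If $U=V=1$, its partial multiplicities at infinity are $1,1$, whereas the product, with grade $2$, has the single partial multiplicity $2$.

Our pencils have a different shape. The smallest case of Corollary \ref{cor:two} is the product $U(\la)V(\la)$ of two $m\times m$ polynomial matrices of grades $1$ and $5$. Here $\cI=(1)$ and $\cJ=(3)$, and \eqref{eq:L} is the pencil of size $6m$
\[
\cL(\la)=\left[\begin{array}{ccccc|c}
-\la U_0&U_0&0&\la U_0&-U_0&-\la I\\
-\la U_1&U_1&0&\la U_1&-U_1&I\\\hline
-\la I-V_0&I&-V_2&0&-V_4&0\\
\la V_0&-\la I&I+\la V_2&0&\la V_4&0\\
-V_1&0&-\la I-V_3&I&-V_5&0\\
\la V_1&0&\la V_3&-\la I&I+\la V_5&0
\end{array}\right].
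\]
Put $V_{\rm e}=V_0+V_2\la^2+V_4\la^4$ and $V_{\rm o}=V_1+V_3\la^2+V_5\la^4$. The lower left block annihilates the block column with entries
\[
I,\qquad\la I+V_{\rm e},\qquad\la^2I,\qquad\la^3I+V_{\rm o},\qquad\la^4I.
\]
The block row $W(\la)=[\,-\la I\ \ I\ \ 0\ \ \la I\ \ -I\,]$ maps this column to $V_{\rm e}+\la V_{\rm o}=V(\la)$. So $\cL(\la)$ is a strong linearization of $U(\la)V(\la)$ for all values of the eight coefficients.

\section{Lower bounds}\label{sec:lower}

In this section we show that Theorem \ref{thm:main} cannot hold for $d<k$. The idea is that a small affine linearization would give a large linear space of data on which $Q(\la)$ vanishes. Lemma \ref{lem:codim} bounds the size of such a space.

\begin{lem}\label{lem:codim}
Let $p=m$ and $d_{rt}=g$ for all $r$ and $t$. A linear subspace of the data on which $Q(\la)$ is the zero polynomial matrix has codimension at least $km^2(g+1)$.
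\end{lem}

\begin{proof}
See Appendix \ref{app:codim}.
\end{proof}

\begin{theo}\label{thm:lower}
Let $p=m$ and $d=\max_r\sum_td_{rt}$. Let $\cL_x(\la)$ be an affine linearization of \eqref{eq:Q} of size $s\times s$, not necessarily strong, where $x$ denotes the data.
\begin{itemize}
\item[\rm(a)] We have $s\geq m\max\{d,k\}$.
\item[\rm(b)] Suppose that $d_{rt}=g$ for all $r$ and $t$. Let $\bar\epsilon$ be the mean of the $m$ right minimal indices of $\cL_0(\la)$, or the mean of its $m$ left minimal indices. Then $s(\bar\epsilon+2)\geq km(g+1)$.
\end{itemize}
\end{theo}

\begin{proof}
(a) For suitable data, $Q(\la)=\la^dI_m$. Then $\det\cL_x(\la)$ has degree $md$, so $s\geq md$.

Next, restrict to data for which every factor is constant. Since $Q=0$ at $x=0$, the kernel of the constant matrix $\cL_0(0)$ is spanned by the columns of an $s\times m$ matrix $\Gamma$ of rank $m$. The condition $\cL_x(0)\Gamma=0$ consists of $sm$ homogeneous linear equations in $x$. When it holds, $\cL_x(0)$ has nullity at least $m$, and so the constant $m\times m$ matrix $Q$ is zero. Lemma \ref{lem:codim} with $g=0$ gives $sm\geq km^2$.

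(b) Let the columns of $\Gamma(\la)$ be a right minimal basis of $\cL_0(\la)$, with degrees $\epsilon_1,\ldots,\epsilon_m$. The identity $\cL_x(\la)\Gamma(\la)=0$ consists of $s\sum_j(\epsilon_j+2)=sm(\bar\epsilon+2)$ homogeneous linear equations in $x$. When it holds, $\cL_x(\la)$ has nullity at least $m$ over $\F(\la)$, and so $Q(\la)=0$. Now apply Lemma \ref{lem:codim}. For the left indices, use a left minimal basis in the same way.
\end{proof}

\begin{cor}\label{cor:size}
Let $\F=\C$, $p=m$ and $d=\max_r\sum_td_{rt}$. The least size $s$ of an affine linearization of \eqref{eq:Q} satisfies
\[
m\max\{d,k\}\ \leq\ s\ \leq\ m\max\big\{d,\ k\exp\big(C_\ell\sqrt{\log2k}\big)\big\}.
\]
\end{cor}

\begin{proof}
Use Theorem \ref{thm:lower}(a), and Theorem \ref{thm:main}(b) with the grade $\max\{d,4\ell\eta_2(k,\ell)\}$.
\end{proof}

\begin{rem}\label{rem:twosided}
Suppose that all the factors have grade $g\geq1$. The pencils that \cite{PQ} gives for \eqref{eq:Q} have a minimal basis on one side only, and $m$ of their rows vanish at $x=0$. For any affine linearization with $m$ such rows, the left minimal indices of $\cL_0(\la)$ are zero. Theorem \ref{thm:lower}(b) then gives $s\geq km(g+1)/2$, which exceeds $md$ whenever $k\geq2\ell$. For these pencils the size must therefore grow like the product of $k$ and $g$, which explains the two-sided form of \eqref{eq:L}. A similar contrast, for a different problem, was found in \cite[Sections 4 and 5]{uniform}. More generally, $s=md$ forces $\bar\epsilon>k/\ell-2$ on both sides.
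\end{rem}

\section{Recovering eigenvectors and singular structure}\label{sec:recovery}

Although the dual basis $N(\la)$ depends nonlinearly on the data, its first block is the identity. Recovery therefore needs no arithmetic either.

\begin{prop}\label{prop:recovery}
Let $Q(\la)$ and $\cL(\la)$ be as in Theorem \ref{thm:absorb}.
\begin{itemize}
\item[\rm(a)] Taking the first $m$ entries is a bijection from the right nullspace of $\cL$ onto that of $Q$. Taking the first $p$ entries is a bijection between the left nullspaces. This holds over $\F(\la)$ and at each $\la_0\in\F$.
\item[\rm(b)] The right and left minimal indices of $\cL(\la)$ are those of $Q(\la)$ increased by $\nu-1$ and $\eta$, respectively. The maps in {\rm(a)} send minimal bases to minimal bases.
\end{itemize}
\end{prop}

\begin{proof}
(a) Let $\left[\begin{smallmatrix}z\\y\end{smallmatrix}\right]$ be a right null vector of $\cL$. From $Kz=0$ we get $z=N^T\xi$, and $\xi$ is the first block of $z$ by Theorem \ref{thm:absorb}(a). The remaining equation is $MN^T\xi+H_{\eta,p}^Ty=0$. The matrix $H_{\eta,p}^T$ is injective and its image is the kernel of $\Lambda_{\eta,p}^T$. So this equation has a solution $y$, which is then unique, if and only if $Q\xi=0$. On the left, exchange the roles of the two dual pairs.

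(b) The shifts are given by Theorem \ref{thm:BKL}. For a polynomial right null vector, $\deg z=\deg\xi+\nu-1$, because $I+Z$ is constant and invertible. So a right minimal basis of $\cL$ is sent to a polynomial basis whose degrees sum to at most the sum of the right minimal indices of $Q$. Such a basis is minimal. The left case is the same, with $\Lambda_{\eta,p}$ in place of $N^T$.
\end{proof}

For fixed $\ell$, the pencils in Theorem \ref{thm:main}(b) shift the left minimal indices by $\eta_2(k,\ell)=k^{1+o(1)}$, whatever the value of $d$. By Remark \ref{rem:twosided}, this exponent of $k$ is optimal too when the factors have equal grades.

\section{Application to rational matrices and rational equations}\label{sec:rational}

We return to the setting of \cite{PQ}. Theorem \ref{thm:rational} shows that, for large grades, the four blocks of a general representation may be left unexpanded. The minimality conditions, the size of the state matrix and, in the square case, the size of the pencil are those that \cite{PQ} obtains from the expanded blocks.

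\begin{theo}\label{thm:rational}
In \eqref{eq:system}, let each of $A(\la),B(\la),C(\la),D(\la)$ be given in the form \eqref{eq:Q}, with $k$ products of $\ell$ factors. Let $A$ and $C$ have grade $d_A$, and let $B$ and $D$ have grade $d_D$, in the sense of \eqref{eq:grades}. Suppose that $\min\{d_A,d_D\}\geq4\ell\eta$, where $\eta=\eta_1(2k,\ell)$. Then there is an arithmetic-free linear polynomial system matrix $\cL(\la)$, with a state matrix of size $nd_A$, such that the following statements hold for all data with $A(\la)$ regular.
\begin{itemize}
\item[\rm(a)] If $\left[\begin{smallmatrix}A\\C\end{smallmatrix}\right]$ and $[\,A\ \ B\,]$ have rank $n$ at every point of $\Omega\subseteq\F$, then $\cL(\la)$ is a linearization of $R(\la)$ in $\Omega$.
\item[\rm(b)] If $\left[\begin{smallmatrix}\rev_{d_A}A\\\rev_{d_A}C\end{smallmatrix}\right]$ and $[\,\rev_{d_A}A\ \ \rev_{d_D}B\,]$ have rank $n$ at $0$, then $\cL(\la)$ is a linearization of $R(\la)$ at infinity of grade $d_D$.
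\end{itemize}
If $p=m$, the size of $\cL(\la)$ is $nd_A+md_D$. For $\F=\C$, the same result holds with $\eta=\eta_2(2k,\ell)$ and an affine $\cL(\la)$.
\end{theo}

\begin{proof}
Each block column of $P(\la)$ is a sum of $2k$ products, whose first factors are padded with zero rows. Proposition \ref{prop:static} gives static realizations
\[
\begin{bmatrix}A\\C\end{bmatrix}=\begin{bmatrix}U_A\\U_C\end{bmatrix}G_A^{-1}V_A,
\qquad
\begin{bmatrix}B\\D\end{bmatrix}=\begin{bmatrix}U_B\\U_D\end{bmatrix}G_D^{-1}V_D,
\]
of grades $(\eta,d_A-\eta)$ and $(\eta,d_D-\eta)$. Apply Theorem \ref{thm:absorb} to each of the four blocks, and call the resulting upper left blocks $M_A,M_B,M_C,M_D$. Since $K(\la)$ depends only on $G$ and $V(\la)$, the matrices $A$ and $C$ share a dual pair $K_A,N_A$, and $B$ and $D$ share a dual pair $K_D,N_D$. Define
\[
\cL(\la)=\left[\begin{array}{cc|cc}
M_A&H_{\eta,n}^T&M_B&0\\
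K_A&0&0&0\\\hline
-M_C&0&M_D&H_{\eta,p}^T\\
0&0&K_D&0
\end{array}\right].
\]
Its state matrix $L_A(\la)$ is the upper left quadrant. It is a linearization of $A(\la)$ of size $nd_A$, and so it is regular. The size of $\cL(\la)$ is $(nd_A+p+s)\times(nd_A+m+s)$, where $s=\eta p+(d_D-\eta-1)m$.

Direct sums of dual minimal bases are dual minimal bases. After permuting blocks, Theorem \ref{thm:BKL} therefore gives three facts.
\begin{itemize}
\item[(i)] $\cL$ is a linearization of $P$.
\item[(ii)] Block rows $1,2,3$ and block columns $1,2,4$ form a linearization of $\left[\begin{smallmatrix}A\\-C\end{smallmatrix}\right]$.
\item[(iii)] Block rows $1,2,4$ and block columns $1,2,3$ form a linearization of $[\,A\ \ B\,]$.
\end{itemize}

(a) At each point of $\Omega$, the submatrix in (ii) has full column rank, and hence so do the first two block columns of $\cL$. Likewise, (iii) shows that the first two block rows have full row rank. Thus $\cL$ is minimal in $\Omega$. By (i) and Theorem \ref{thm:local}(a), the elementary divisors of $L_A$ and $\cL$ in $\Omega$ are the pole and zero elementary divisors of $R$ in $\Omega$. The right nullspaces of $\cL$, $P$ and $R$ have equal dimensions, so $\rank\cL=\rank R+nd_A+s$. Theorem \ref{thm:local}(b) gives the claim.

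(b) By Theorem \ref{thm:absorb}(a), $\rev_1K_A$ and $\rev_{d_A-\eta-1}N_A$ are dual minimal bases, and similarly for $D$. So (i)--(iii), and the statement about the state matrix, hold for $\rev_1\cL$ with $P$ replaced by
\[
\begin{bmatrix}\rev_{d_A}A&\rev_{d_D}B\\-\rev_{d_A}C&\rev_{d_D}D\end{bmatrix}.
\]
The transfer function of this system matrix is $\rev_{d_D}R$. The argument in (a), with $\Omega=\{0\}$, completes the proof.
\end{proof}

Finally, we extend the pencil for $c_1/a_1=c_2/a_2$ in \cite[Section 7]{PQ} to arbitrary algebraic equations in rational functions of large total grade.

\begin{cor}
Let $f(x_1,\ldots,x_j)$ be a nonconstant complex polynomial with $k$ monomials and degree $\ell_i$ in $x_i$, and let $\ell=1+\sum_i\ell_i$. Let $a_i(\la)\neq0$ and $c_i(\la)$ be scalar polynomials of grade $n_i$, and let $d=\sum_i\ell_in_i$. If $d\geq4\ell\eta_2(k,\ell)$, then
\[
Q(\la)=a_1(\la)^{\ell_1}\cdots a_j(\la)^{\ell_j}\,f\Big(\frac{c_1(\la)}{a_1(\la)},\ldots,\frac{c_j(\la)}{a_j(\la)}\Big)
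\]
has a $d\times d$ strong linearization that is affine in the coefficients of $f$, $a_i$ and $c_i$. If $d\geq4\ell\eta_1(k,\ell)$, it has an arithmetic-free one.
\end{cor}

\begin{proof}
We have $Q=\sum_\alpha f_\alpha\prod_ic_i^{\alpha_i}a_i^{\ell_i-\alpha_i}$. Apply Theorem \ref{thm:main} with $m=1$, regarding $f_\alpha$ as a factor of grade $0$.
\end{proof}

If $Q(\la)$ is not identically zero, the finite eigenvalues of this pencil that are not roots of any $a_i(\la)$ are exactly the solutions of $f(c_1/a_1,\ldots,c_j/a_j)=0$. A change of polynomial basis is linear, so the pencil is also affine in the coefficients of $a_i$ and $c_i$ in any other fixed bases.

\section{Conclusions and open problems}\label{sec:conclusion}

A fixed sum of products of square polynomial matrices has, for all large grades, a companion form in the coefficients of its factors. Over $\C$ and for a fixed number of factors, the grade from which an affine linearization of the same size exists is $k^{1+o(1)}$, where $k$ is the number of products.

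We have not settled three matters. First, for $\ell\geq3$ we do not know whether the factor $\exp(C_\ell\sqrt{\log2k})$ can be removed, or whether arithmetic-free pencils need a higher power of $k$ than affine ones. Second, our thresholds grow like $\ell^{O(\ell)}$ in the number of factors, and the lower bounds do not reflect this growth. Apart from Corollary \ref{cor:two}, the thresholds are too large for most computations. Third, all our results are algebraic, and we make no claim about conditioning or backward stability.

\appendix

\section{Proof of Lemma \ref{lem:compress}}\label{app:compress}

Let $\omega$ be a primitive $h$th root of unity. Its existence implies that $h\neq0$ in $\F$. Let $a_1,\ldots,a_k$ be separating modulo $h$, and put $b_t=hb^{\ell-t}$ for $1\leq t\leq\ell$. For $1\leq t\leq\ell-1$, split each integer $i\geq0$ as
\[
i=\rho_t(i)+\sigma_t(i),\qquad0\leq\rho_t(i)<b_t,\quad b_t\mid\sigma_t(i),
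\]
and define the index set
\[
\mathcal S_t=\{(u,v)\in\mathbb Z^2:\ 0\leq u<b_{t+1}+\cdots+b_\ell,\ \ 0\leq v\leq\nu,\ \ b_t\mid v\}.
\]
Informally, $u$ is the exponent that $U(\la)$ has supplied in advance for later factors, and $v$ is the exponent that $V(\la)$ still owes to earlier ones. Since $b\geq2$ and $b_t\leq\nu$,
\begin{equation}\label{eq:count}
|\mathcal S_t|\leq2b_{t+1}\Big(\frac{\nu}{b_t}+1\Big)\leq\frac{4\nu}{b}.
\end{equation}

We define a block row $U(\la)$ indexed by $\mathcal S_1$, constant block matrices $T_t$ indexed by $\mathcal S_{t-1}\times\mathcal S_t$ for $2\leq t\leq\ell-1$, and a block column $V(\la)$ indexed by $\mathcal S_{\ell-1}$:
\begin{align*}
U_{(u,v)}(\la)&=\frac1h\sum_{r=1}^k\ \sum_{i:\ \sigma_1(i)=v}\omega^{a_ru}\,P_{r1,i}\,\la^{\rho_1(i)+u},\\
(T_t)_{(u,v),(u',v')}&=\sum_{r=1}^k\ \sum_{\substack{i:\ \rho_t(i)=u-u'\\\sigma_t(i)=v'-v}}\omega^{a_r(tu'-(t-1)u)}\,P_{rt,i},\\
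V_{(u,v)}(\la)&=\sum_{r=1}^k\ \sum_{i:\ v+i\leq\nu-h+1}\omega^{-(\ell-1)a_ru}\,P_{r\ell,i}\,\la^{v+i+h-1-u}.
\end{align*}
In each inner sum, $i$ ranges over the exponents of the relevant factor. The exponents in $U(\la)$ are less than $b_1+\cdots+b_\ell\leq2b_1\leq\eta$. Those in $V(\la)$ lie between $0$ and $\nu$, because $0\leq u<h$ on $\mathcal S_{\ell-1}$. All these matrices are linear in the data. They are arithmetic-free when $k=h=1$: a block of $T_t$ contains at most one term, and different terms in a block of $U$ or $V$ carry different powers of $\la$.

We claim that
\begin{equation}\label{eq:claim}
U(\la)T_2\cdots T_{\ell-1}V(\la)=\la^{h-1}Q(\la).
\end{equation}
A term in the expansion of the left-hand side is given by indices $r_1,\ldots,r_\ell$, exponents $i_1,\ldots,i_\ell$, and pairs $(u_t,v_t)\in\mathcal S_t$. Put $z=u_{\ell-1}\in\{0,\ldots,h-1\}$. The conditions under the summation signs say exactly that
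\begin{equation}\label{eq:uv}
u_t=z+\sum_{j=t+1}^{\ell-1}\rho_j(i_j),\qquad v_t=\sum_{j=1}^{t}\sigma_j(i_j)\qquad(1\leq t\leq\ell-1),
\end{equation}
and
\begin{equation}\label{eq:cut}
\sigma_1(i_1)+\cdots+\sigma_{\ell-1}(i_{\ell-1})+i_\ell\leq\nu-h+1.
\end{equation}
Conversely, suppose that \eqref{eq:cut} holds and that $0\leq z<h$. Then the pairs \eqref{eq:uv} belong to the sets $\mathcal S_t$. Indeed, $z<b_\ell$ and $\rho_j(i_j)<b_j$ give the bound on $u_t$; $b_t$ divides $b_j$ for $j\leq t$; and \eqref{eq:cut} gives $v_t\leq\nu$. So for fixed $(r_t)$ and $(i_t)$ there is one term for each $z$ if \eqref{eq:cut} holds, and no term otherwise.

The exponent of $\la$ in such a term is
\[
\rho_1(i_1)+u_1+v_{\ell-1}+i_\ell+h-1-z=i_1+\cdots+i_\ell+h-1.
\]
The term is therefore
\[
\frac{\omega^{\theta}}{h}\,P_{r_11,i_1}\cdots P_{r_\ell\ell,i_\ell}\,\la^{i_1+\cdots+i_\ell+h-1},
\qquad\text{where}\quad\theta=\sum_{t=1}^{\ell-1}t\,(a_{r_t}-a_{r_{t+1}})\,u_t.
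\]
Only $\theta$ depends on $z$. By \eqref{eq:uv}, it is an affine function of $z$ with slope
\[
\sum_{t=1}^{\ell-1}t\,(a_{r_t}-a_{r_{t+1}})=a_{r_1}+\cdots+a_{r_{\ell-1}}-(\ell-1)a_{r_\ell}.
\]
If the $r_t$ are not all equal, the slope is nonzero modulo $h$, and the sum over $z$ vanishes. If they all equal $r$, then $\theta=0$, and \eqref{eq:cut} holds automatically because $\sum_ti_t\leq\sum_td_{rt}\leq\nu-h+1$. These terms add up to $\la^{h-1}P_{r1}(\la)\cdots P_{r\ell}(\la)$. This proves \eqref{eq:claim}.

Finally, let
\[
G=\begin{bmatrix}I&-T_2&&\\&I&\ddots&\\&&\ddots&-T_{\ell-1}\\&&&I\end{bmatrix},
\]
with $G=I$ when $\ell=2$. The upper right block of $G^{-1}$ is $T_2\cdots T_{\ell-1}$. Extending $U(\la)$ by zero blocks on the right and $V(\la)$ by zero blocks on top turns \eqref{eq:claim} into a static realization. By \eqref{eq:count}, its order is $\sum_t|\mathcal S_t|\leq4(\ell-1)\nu/b$. \qed

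\section{Proof of Lemma \ref{lem:codim}}\label{app:codim}

We degenerate the subspace to a coordinate subspace. This is a standard torus argument; see \cite{GGIL} for a related use with iterated matrix products.

Form a directed graph with $m$ sources at level $0$, $m$ sinks at level $\ell$, and $m$ inner vertices at level $t$ for each pair $(r,t)$ with $1\leq t<\ell$. The $(\alpha,\beta)$ entry of $P_{rt,i}$ is an edge with label $i$. It joins the $\alpha$th vertex at level $t-1$ to the $\beta$th vertex at level $t$, where inner vertices are taken from the $r$th product. The coefficient of $\la^j$ in an entry of $Q(\la)$ is a sum over the paths between the corresponding source and sink whose labels add up to $j$. Each path contributes the product of its edges.

Number the vertices by distinct positive integers that increase with the level. Give an edge from $y$ to $y'$ with label $i$ the weight $i+(g+1)(2^{y'}-2^y)$. The weight determines $i$, $y$ and $y'$. Since $\ell\geq2$, every edge has an inner endpoint, so these three numbers determine the edge. Thus the weights are distinct.

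For $\tau\neq0$, let $\tau\cdot x$ be obtained from the data $x$ by multiplying each datum by $\tau$ raised to its weight. The total weight of a path depends only on its endpoints and on the sum of its labels. Hence each coefficient of each entry of $Q(\la)$ is multiplied by a power of $\tau$. The set $\mathcal Z$ of data with $Q(\la)=0$ is therefore invariant under this action.

Let $\mathcal V\subseteq\mathcal Z$ be a linear subspace. Order the data by increasing weight, and take a basis $x_1,\ldots,x_q$ of $\mathcal V$ in echelon form. The first nonzero coordinate of $x_j$ equals $1$ and lies on an edge $e_j$ of weight $\kappa_j$, and the pivot edges $e_j$ are distinct. For any scalars $\gamma_j$, the vector
\[
\sum_{j=1}^q\gamma_j\tau^{-\kappa_j}(\tau\cdot x_j)=\tau\cdot\sum_{j=1}^q\gamma_j\tau^{-\kappa_j}x_j
\]
is polynomial in $\tau$ and lies in $\mathcal Z$ for all $\tau\neq0$. Since $\F$ is infinite and $\mathcal Z$ is defined by polynomial equations, its value at $\tau=0$ lies in $\mathcal Z$ too. So $\mathcal Z$ contains every vector supported on the pivot edges.

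It follows that no path from a source to a sink consists only of pivot edges. Otherwise, setting its edges to $1$ and all other data to $0$ would give a point of $\mathcal Z$ with $Q(\la)\neq0$. Now, for each $r$, each $0\leq i\leq g$ and each $1\leq\alpha,\beta\leq m$, take the path in the $r$th product that has all labels equal to $i$ and visits the vertices in positions $\alpha,\beta,\alpha,\beta,\ldots$ at the successive levels. These $km^2(g+1)$ paths are pairwise edge-disjoint, and each contains an edge that is not a pivot. The codimension of $\mathcal V$ is the number of edges that are not pivots, so it is at least $km^2(g+1)$. \qed

\end{document}
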